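\documentclass{amsart}

\usepackage{amssymb, amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{{\bf 1}}

\begin{document}

\title[Weighted Khintchine inequalities for polynomial chaos]
{Weighted Khintchine inequalities for polynomial chaos: the exact threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that a Rademacher polynomial $f$ of degree at most $d$, with coefficients in any normed space, satisfies $\P(\|f\|\geq c^d\|f\|_2)\geq 2^{-d}$ with a universal $c>0$. The probability is exact, and the exponential decay of the level cannot be avoided. This gives Khintchine--Kahane inequalities for all suitably integrable weights that vanish with probability less than $2^{-d}$. We also find the exact probability on finite product spaces in terms of the smallest atom, and the exact exponential rate for multilinear polynomials in i.i.d.\ variables (of finite variance for real coefficients, bounded for vector coefficients).
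\end{abstract}

\maketitle

Throughout, $r=(r_i)_{i\geq1}$ is a Rademacher sequence on a probability space $(\Omega,\mathcal A,\P)$ and $X$ is a normed space. For a random vector $Z$ we put $\|Z\|_p=(\E\|Z\|^p)^{1/p}$. A multilinear polynomial of degree at most $d$ is a function
\[f(y)=\sum_{S\subseteq\{1,\dots,n\},\ |S|\leq d} y_S\, x_S,\qquad y_S=\prod_{i\in S}y_i,\quad x_S\in X.\]
No constant below depends on $n$ or on $X$. Our first result determines how often a weight may vanish if it is to preserve the Khintchine--Kahane inequalities in degree $d$. We write $w^*$ for the decreasing rearrangement of $|w|$ on $(0,1)$.

\begin{theorem}\label{thm:weight}
There is a universal $c>0$ with the following property. Let $d\geq1$, $0<p<q\leq\infty$ and $\frac1s=\frac1p-\frac1q$. Let $w\in L^q(\Omega)$ satisfy $\P(w\neq0)>1-2^{-d}$, so that
\[m:=\Big(\int_{1-2^{-d}}^1 w^*(t)^p\,dt\Big)^{1/p}>0.\]
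Then every $X$-valued multilinear polynomial $f$ of degree at most $d$ satisfies
\begin{equation}\label{eq:weight}
c^d m\,\|f(r)\|_2\leq\|wf(r)\|_p\leq (4\max\{s-1,1\})^{d/2}\|w\|_q\|f(r)\|_2 .
\end{equation}
\end{theorem}

The threshold is exact: take $f(r)=\prod_{i\leq d}(r_{2i-1}+r_{2i})$ and $w=\one_{\{f(r)=0\}}$. For $d=1$, inequalities of this kind are due to Veraar \cite{V}, with the threshold $2/3$, which he lowers to about $0.517$ in a remark. See also \cite{AC}.

Theorem \ref{thm:weight} comes from the following $L^0$-inequality, which is the main result.

\begin{theorem}\label{thm:L0}
There is a universal $c>0$ with the following property. Let $0<\alpha\leq\frac12$ and let $\xi=(\xi_1,\dots,\xi_n)$ have independent coordinates. Assume that $\xi_i$ ranges over a finite set $E_i$ and takes each value with probability at least $\alpha$. If $f:E_1\times\dots\times E_n\to X$ is a sum of functions that each depend on at most $d$ coordinates, then
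\[\P\big(\|f(\xi)\|\geq c^d\|f(\xi)\|_2\big)\geq\alpha^d .\]
\end{theorem}

A product of $d$ indicators of atoms of mass $\alpha$ gives equality. For multilinear polynomials in real variables, the largest atom decides.

\begin{theorem}\label{thm:general}
Let $\xi_1,\xi_2,\dots$ be i.i.d.\ real random variables with mean zero and variance one. Let $Q=\max_{s\in\R}\P(\xi_1=s)$ and $0<\beta<1-Q$. Assume that $X=\R$ or that $\xi_1$ is bounded. Then there is $c>0$, depending only on $\beta$ and the law of $\xi_1$, such that for all $d$ and all $X$-valued multilinear polynomials $f$ of degree at most $d$,
\begin{equation}\label{eq:general}
\P\big(\|f(\xi)\|\geq c^d\|f(\xi)\|_2\big)\geq\beta^d .
\end{equation}
If $X=\R$ and $\xi_1$ takes finitely many values, then $\beta=1-Q$ is allowed as well.
\end{theorem}

No $\beta>1-Q$ is possible, as $\prod_{i\leq d}(\xi_i-s)$ shows.

The bound $\P(f(r)\neq0)\geq2^{-d}$ for $f\neq0$ is the Schwartz--Zippel lemma on the discrete cube (see \cite[Chapter 3]{OD}). Its proof compares $f$ with a single coefficient, and so gives no level that is independent of $n$. Dimension-free levels are usually obtained, as in \cite{V}, from a moment comparison and the Paley--Zygmund inequality. With hypercontractivity this gives at best the probability $e^{-2d}$ (cf.\ \cite[Chapter 9]{OD}), and sharper comparisons such as those of \cite{EI} lower the base $e^2$ somewhat. Theorem \ref{thm:L0} says that no probability has to be given up at all. For real Rademacher sums it is known, with the best constant \cite{HP}. For log-concave measures the corresponding theory is that of Carbery and Wright \cite{CW}.

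For real coefficients, the threshold alone can also be reached by combining \cite{CW} with the invariance principle \cite{MOO} and an induction on the degree. Related arguments appear in \cite{MNV}. That route loses a factor at least exponential in $d$ at each step of the induction, and the invariance principle fails in general normed spaces.

Our proof of Theorem \ref{thm:L0} uses no Gaussian approximation. Freezing a block of variables at two different values and subtracting lowers the degree, so two different fibres of $f$ cannot both be small too often. Comparing all fibres with the worst one then costs exactly a factor $2$ per degree. Theorem \ref{thm:general} needs a further ingredient, Proposition \ref{prop:global}.

We begin with two lemmas for Theorem \ref{thm:L0}. After an isometric embedding we may take $X$ complex. Let $f=\sum_Sf_S$ be the Hoeffding decomposition: $f_S$ depends only on the coordinates in $S$ and has mean zero in each of them. The hypothesis of Theorem \ref{thm:L0} says that $f_S=0$ for $|S|>d$, and we again call this degree at most $d$. Let $z_1,\dots,z_n$ be uniform on the unit circle, independent of each other and of everything else, and put
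\[[f]_k=\Big\|\sum_{|S|=k}z_Sf_S(\xi)\Big\|_2 .\]
The first lemma is a standard symmetrization.

\begin{lemma}\label{lem:sym}
For every $k\geq0$ one has $\big\|\sum_{|S|=k}f_S(\xi)\big\|_2\leq\pi^k[f]_k$.
\end{lemma}

\begin{proof}
Let $x\in X$, let $Z$ have mean zero, and let $Z'$ be an independent copy of $Z$. The sign $\eps$ of $\operatorname{Re}z_1$ satisfies $\E(z_1\mid\eps)=2\eps/\pi$. By convexity,
\[\|x+Z/\pi\|_2\leq\|x+\eps(Z-Z')/\pi\|_2\leq\|x+2\eps Z/\pi\|_2\leq\|x+z_1Z\|_2 .\]
Apply this conditionally in each coordinate in turn.
\end{proof}

The second lemma is an estimate of Kolmogorov--Rogozin type. It rests on two classical facts. By Hoffmann-J{\o}rgensen's inequality \cite[Proposition 6.8]{LT}, a sum $W$ of independent symmetric vectors of norm at most $\tau$ satisfies
\begin{equation}\label{eq:HJ}
\|W\|_2^2\leq18\tau^2+18t_0^2,\qquad t_0=\inf\{t>0:\P(\|W\|>t)\leq1/72\}.
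\end{equation}
By Kleitman's theorem (\cite{Kl}, \cite[Section 4]{Bol}), if $x_1,\dots,x_\nu\in X$ have norm at least $t$, then $\sum_j r_jx_j$ falls in a given open ball of radius $t$ with probability at most $2^{-\nu}\binom{\nu}{\lfloor\nu/2\rfloor}\leq(\nu+1)^{-1/2}$.

\begin{lemma}\label{lem:linear}
Let $\tau=10^{-7}$. Let $Z_1,\dots,Z_n$ be independent, finitely valued, mean zero vectors in a complex normed space, each with a range of diameter at most $\tau$. If $\|\sum_iz_iZ_i\|_2\geq1/3$, then for every vector $v$,
\[\P\Big(\Big\|\sum_iZ_i-v\Big\|\leq2\tau\Big)\leq\frac14 .\]
\end{lemma}

\begin{proof}
Let $(Z_i')$ be an independent copy of $(Z_i)$, and put $W_i=Z_i-Z_i'$ and $W=\sum_iW_i$. It suffices to show that $\P(\|W\|\leq4\tau)\leq1/16$.

We have $\|W_i\|\leq\tau$. Jensen's inequality and the contraction principle give $1/3\leq\|\sum_i z_iW_i\|_2\leq2\|W\|_2$. Group consecutive terms of $W$ into sums $V_1,\dots,V_M$ with $24\tau\leq\|V_j\|_2\leq25\tau$, leaving a remainder of $L^2$-norm less than $24\tau$. Then $M+1\geq1/(150\tau)$, and \eqref{eq:HJ} gives $\P(\|V_j\|>5\tau)\geq1/72$.

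Let $\nu$ be the number of $j$ with $\|V_j\|>5\tau$. It stochastically dominates a binomial variable with parameters $M$ and $1/72$, so $\E(\nu+1)^{-1}\leq72/(M+1)$. Inserting independent signs in front of the $V_j$ does not change the law of $W$. Applying Kleitman's theorem to these signs, we get
\[\P(\|W\|\leq4\tau)\leq\E(\nu+1)^{-1/2}\leq(72\cdot150\,\tau)^{1/2}<1/16.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:L0}]
Let $\tau$ be as in Lemma \ref{lem:linear}, and put
\[L=40/\tau,\qquad c_0=\tau/(2L),\qquad N(f)=\max_{k\geq0}L^k[f]_k .\]
We prove by induction on $d$, for any number of variables, that
\begin{equation}\label{eq:ind}
\P\big(\|f\|\geq c_0^dN(f)\big)\geq\alpha^d .
\end{equation}
For $d=0$ both \eqref{eq:ind} and the theorem are trivial. Lemma \ref{lem:sym} gives $\|f\|_2\leq2N(f)$, so for $d\geq1$ the theorem follows from \eqref{eq:ind} with $c=c_0/2$.

Let $d\geq1$ and $f\neq0$. Choose $k$ attaining the maximum in $N(f)$, and normalize so that $[f]_k=1$. Then
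\begin{equation}\label{eq:decay}
[f]_{k+j}\leq L^{-j}\qquad(j\geq0),
\end{equation}
and the level in \eqref{eq:ind} is $u=c_0^dL^k$. If $k=0$, then $\|f_\emptyset\|=1$ and $\|f-f_\emptyset\|_2\leq\sum_{j\geq1}(\pi/L)^j\leq1/4$. Hence $\P(\|f\|\geq1/2)\geq3/4$, which is enough. So let $k\geq1$. The induction hypothesis and the choice of $c_0$ show that
\begin{equation}\label{eq:hyp}
\deg g\leq d-1\ \text{ and }\ [g]_{k-1}\geq\tau\quad\Longrightarrow\quad\P(\|g\|\geq2u)\geq\alpha^{d-1}.
\end{equation}

We select a block of variables by a familiar decoupling device. Put each index into a random set $B$ independently with probability $1/k$. A set $S$ of size $k$ has $|S\cap B|=1$ with probability $(1-1/k)^{k-1}\geq1/3$. By Jensen's inequality we can therefore fix $B$ with
\begin{equation}\label{eq:block}
\Big\|\sum_{|S|=k,\ |S\cap B|=1}z_Sf_S(\xi)\Big\|_2\geq\frac13 .
\end{equation}
Let $\mu$ be the law of $(\xi_i)_{i\in B}$ on $E_B=\prod_{i\in B}E_i$. For $a\in E_B$, let $f^a=f(a,\cdot)$ be the resulting function of the other coordinates. Let $Y$ be the space of $X$-valued square integrable functions of $(\xi_i,z_i)_{i\notin B}$. Define $G=\sum_{j\geq0}G_j:E_B\to Y$ by
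\[G_j(a)=\sum_{U\subseteq B,\ |U|=j}\ \ \sum_{T\cap B=\emptyset,\ |T|=k-1}z_T\,f_{U\cup T}(a,\cdot).\]
Then
\begin{equation}\label{eq:dist}
\|G(a)-G(b)\|_Y=[f^a-f^b]_{k-1}\qquad(a,b\in E_B).
\end{equation}

The function $G_j$ is the part of order $j$ in the Hoeffding decomposition of $G$, and
\[[G]_j=\Big\|\sum_{|S|=k-1+j,\ |S\cap B|=j}z_Sf_S(\xi)\Big\|_2\leq[f]_{k-1+j}.\]
For the inequality, replace $z_i$ by $\omega z_i$ for all $i\in B$, where $|\omega|=1$, and take the $j$-th Fourier coefficient in $\omega$. By Lemma \ref{lem:sym} and \eqref{eq:decay}, the remainder $R=\sum_{j\geq2}G_j$ satisfies
\begin{equation}\label{eq:rem}
\|R\|_{L^2(\mu;Y)}\leq\sum_{j\geq2}\pi^jL^{1-j}\leq20/L=\tau/2 .
\end{equation}
The term $G_0$ is constant. Finally, $G_1(a)=\sum_{i\in B}Z_i(a_i)$, where $Z_i$ is the term with $U=\{i\}$. The $Z_i(\xi_i)$ are independent and have mean zero, and \eqref{eq:block} says that $\|\sum_{i\in B}z_iZ_i(\xi_i)\|_2\geq1/3$.

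Suppose first that $\|Z_i(s)-Z_i(t)\|_Y\geq\tau$ for some $i\in B$ and $s,t\in E_i$. The function $g=f|_{\xi_i=s}-f|_{\xi_i=t}$ has degree at most $d-1$. Averaging over the $z_j$ with $j\in B\setminus\{i\}$ shows that $[g]_{k-1}\geq\|Z_i(s)-Z_i(t)\|_Y\geq\tau$. Wherever $\|g\|\geq2u$, at least one of the values $s,t$ of $\xi_i$ gives $\|f\|\geq u$. Hence \eqref{eq:hyp} yields $\P(\|f\|\geq u)\geq\alpha\cdot\alpha^{d-1}$.

Otherwise Lemma \ref{lem:linear} applies to $G_1$. Put $P(a)=\P(\|f^a\|\geq u)$, and let $b\in E_B$ be a point where $P$ is smallest. By Lemma \ref{lem:linear} and \eqref{eq:rem},
\[\mu\big(\|G-G(b)\|_Y<\tau\big)\leq\mu\big(\|G_1+G_0-G(b)\|_Y\leq2\tau\big)+\mu\big(\|R\|_Y>\tau\big)\leq\frac12 .\]
Each difference $f^a-f^b$ has degree at most $d-1$, because the terms $f_S$ with $S\cap B=\emptyset$ cancel. So \eqref{eq:dist} and \eqref{eq:hyp} give a set $D\subseteq E_B$ with $\mu(D)\geq1/2$ such that
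\[P(a)+P(b)\geq\P(\|f^a-f^b\|\geq2u)\geq\alpha^{d-1}\qquad(a\in D).\]
Since $P\geq P(b)$ everywhere, it follows that
\[\P(\|f\|\geq u)=\int P\,d\mu\geq P(b)+\tfrac12\big(\alpha^{d-1}-2P(b)\big)_+\geq\tfrac12\alpha^{d-1}\geq\alpha^d.\qedhere\]
\end{proof}

We shall use the following dilation estimate twice. Let $v$ have independent, symmetric and bounded coordinates, and let $f$ be multilinear of degree at most $d$. Then
\begin{equation}\label{eq:cheb}
\|f(tv)\|_2\leq(2t)^d\|f(v)\|_2\qquad(t\geq1).
\end{equation}
Indeed, $t\mapsto f(tv)$ is a polynomial of degree at most $d$ with values in $L^2(\Omega;X)$. By convexity in each coordinate, its norm is at most $\|f(v)\|_2$ on $[-1,1]$. Compose it with a functional and use the extremal property of the Chebyshev polynomial $T_d$, together with $T_d(t)\leq(2t)^d$.

\begin{proof}[Proof of Theorem \ref{thm:weight}]
By Theorem \ref{thm:L0}, the event $A=\{\|f(r)\|\geq c^d\|f(r)\|_2\}$ has probability at least $2^{-d}$. Hence $\E(|w|^p\one_A)\geq m^p$, and the lower estimate follows.

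H\"older's inequality gives $\|wf(r)\|_p\leq\|w\|_q\|f(r)\|_s$, which settles the upper estimate if $s\leq2$. If $s>2$, combine \eqref{eq:cheb} with the Bonami--Borell inequality $\|f(r)\|_s\leq\|f(\sqrt{s-1}\,r)\|_2$ (see \cite[Section 3.2]{PG}).
\end{proof}

We turn to Theorem \ref{thm:general}. When $\beta>1/2$, a factor $2$ per degree is too much to lose. The next proposition shows that an exponential loss at any fixed rate is always caused by a large mixed derivative.

For $K\geq2$, call $\xi=(\xi_1,\dots,\xi_n)$ \emph{$K$-bounded} if its coordinates are independent, have mean zero and variance one, and satisfy $|\xi_i|\leq K$. For a real multilinear $f$ we abbreviate $\|f(\xi)\|_2$ to $\|f\|_2$; it is the $\ell^2$-norm of the coefficients. We write $\partial_S=\prod_{i\in S}\partial_i$.

\begin{proposition}\label{prop:global}
For every $K\geq2$ and $\eps\in(0,1)$ there are $\kappa,c\in(0,1)$ with the following property. Let $\xi$ be $K$-bounded, and let $f$ be a real multilinear polynomial of degree at most $d$ with $\|\partial_Sf\|_2\leq\kappa^{|S|}\|f\|_2$ for all $S$. Then
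\[\P\big(|f(\xi)|\geq c^d\|f\|_2\big)\geq e^{-\eps d}.\]
\end{proposition}

The hypothesis is a globalness condition of the kind introduced in \cite{KLLM}. The point is that $\kappa$ does not depend on $d$.

We need three known estimates, in which $d\geq1$ and $0<q\leq1$. The first is a form of the Paley--Zygmund inequality. If $Z\geq0$, $\E Z^2=1$ and $c^q=e^{-\eps}-e^{-2\eps}$, then
\begin{equation}\label{eq:PZ}
\E Z^q\geq e^{-\eps d}\quad\Longrightarrow\quad\P(Z\geq c^d)\geq e^{-4\eps d}.
\end{equation}
Indeed, $e^{-2\eps d}\leq e^{-\eps d}-c^{qd}\leq\P(Z\geq c^d)^{1-q/2}$ by H\"older's inequality.

The second is contained in \cite[Theorem 7]{CW}. There is a universal $C_0\geq1$ such that, if $u$ is uniform on a convex body and $f$ is an $X$-valued polynomial of degree at most $d$, then
\begin{equation}\label{eq:CW}
\|f(u)\|_2\leq(C_0/q)^d\|f(u)\|_q .
\end{equation}

The third is Bonami's lemma. If $\eta_i$ are independent real variables with mean zero and $\|\eta_i\|_4\leq\sigma$, then for real $a_S$,
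\begin{equation}\label{eq:Bon}
\Big\|\sum_Sa_S\eta_S\Big\|_4^2\leq\sum_S(2\sigma)^{2|S|}a_S^2 .
\end{equation}
This follows from $\E(a+b\eta_i)^4\leq(a^2+4\sigma^2b^2)^2$ by induction and Minkowski's inequality.

We transfer \eqref{eq:CW} to discrete variables by Lindeberg's method, as in \cite{MOO}. However, we apply the method to the local norm
\[\Psi_\lambda g(y)=\big(\E\, g(y+\lambda r)^2\big)^{1/2}=\Big(\sum_S\lambda^{2|S|}\big(\partial_Sg(y)\big)^2\Big)^{1/2},\qquad y\in\R^n,\ \lambda>0,\]
which allows us to control relative errors.

\begin{lemma}\label{lem:lind}
For $K\geq2$ and $\eps,q,\lambda,\theta\in(0,1)$ there is $\kappa\in(0,1)$ with the following property. Let $\xi$ be $K$-bounded, let $u$ be uniform on $[-\sqrt3,\sqrt3]^n$, and let $d\geq1$. If $g$ is a real multilinear polynomial of degree at most $d$ with $\|\partial_Sg\|_2\leq\kappa^{|S|}$ for all $S$, including $S=\emptyset$, then
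\[\E|g(u)|^q\leq e^{\eps d}\big(\E\,\Psi_\lambda g(\xi)^q+\theta^d\big).\]
\end{lemma}

\begin{proof}
We may assume $g\neq0$. Then $\Psi:=\Psi_\lambda g$ is positive everywhere. Put $\Psi_i=\Psi_\lambda(\partial_ig)$ and $p_i=\lambda^2\Psi_i^2/\Psi^2$. For $t\in[0,1]$, let $y^t$ have independent coordinates, equal to $u_i$ with probability $t$ and to $\xi_i$ otherwise. Let $\phi(t)=\E\Psi(y^t)^q$.

As a function of $y_i$, we can write $\Psi^2=|A+y_iA'|^2+\lambda^2|A'|^2$. Here $A$ and $A'$ are Euclidean vectors that do not depend on $y_i$, and $|A'|=\Psi_i$. Hence $|\partial_i\Psi|\leq\Psi_i\leq\Psi/\lambda$, so $\Psi$ changes by a factor of at most $1+2K/\lambda$ as $y_i$ ranges over $[-K,K]$. Also $|\partial_i^3(\Psi^q)|\leq C\Psi^{q-3}\Psi_i^3$ with a universal $C$.

The derivative $\phi'(t)$ is the sum over $i$ of the changes in $\E\Psi(y^t)^q$ when the $i$-th coordinate is switched from $\xi_i$ to $u_i$. These two variables have the same first two moments. So Taylor's formula gives a constant $C_1=C_1(K,\lambda)\geq1$ with
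\begin{equation}\label{eq:der}
\phi'(t)\leq C_1\E\Big[\Psi(y^t)^q\sum_ip_i(y^t)^{3/2}\Big].
\end{equation}

Put $\gamma=\eps/(2C_1)$, $k=\lceil\gamma d\rceil$ and $H=\max_{|T|=k}\Psi_\lambda(\partial_Tg)$, with $H=0$ if $k>n$. Fix $y$, and consider the probability measure $\nu(S)=\lambda^{2|S|}(\partial_Sg(y))^2/\Psi(y)^2$ on sets of size at most $d$. It satisfies
\[\nu\{S:S\supseteq T\}=\lambda^{2|T|}\Psi_\lambda(\partial_Tg)^2/\Psi^2 .\]
In particular $p_i=\nu\{S:i\in S\}$ and $\sum_ip_i\leq d$. Thus $I=\{i:p_i>\gamma^2\}$ has at most $d/\gamma^2$ elements, and
\[\sum_ip_i^{3/2}\leq\gamma d+\sum_S\nu(S)\,|S\cap I|\leq2\gamma d+d\,\nu\{S:|S\cap I|\geq k\}.\]
By a union bound over the $k$-subsets of $I$, the last probability is at most
\[\min\{1,2^{|I|}H^2/\Psi^2\}\leq2^{d/\gamma^2}(H/\Psi)^q .\]
Inserting this in \eqref{eq:der} gives
\[\phi'(t)\leq\eps d\,\phi(t)+C_1d\,2^{d/\gamma^2}\E H(y^t)^q .\]

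By Jensen's inequality and \eqref{eq:Bon}, with $r$ independent of $y^t$,
\[\|\Psi_\lambda(\partial_Tg)(y^t)\|_4\leq\|\partial_Tg(y^t+\lambda r)\|_4\leq(4K)^d\|\partial_Tg\|_2 .\]
Since $\sum_T\|\partial_Tg\|_2^2\leq2^d\|g\|_2^2\leq2^d$, we obtain
\[\E H(y^t)^4\leq(4K)^{4d}\sum_{|T|=k}\|\partial_Tg\|_2^4\leq(4K)^{4d}2^d\kappa^{2k}\leq(8K\kappa^{\gamma/2})^{4d}.\]
Choose $\kappa$ so that $(C_1/\eps)\,2^{1/\gamma^2}(8K\kappa^{\gamma/2})^q\leq\theta$. Then $\phi'\leq\eps d(\phi+\theta^d)$, and therefore $\phi(1)\leq e^{\eps d}(\phi(0)+\theta^d)$. As $|g|\leq\Psi$, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:global}]
We may assume $d\geq1$ and $\|f\|_2=1$. Fix $q\in(0,1)$ with $(q/(2C_0))^q\geq e^{-\eps}$. We show that $\E|f(\xi)|^q\geq e^{-11\eps d}$ if $\kappa$ is small enough. By \eqref{eq:PZ} this gives the proposition with $44\eps$ in place of $\eps$, which suffices.

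Realize $\xi$ as the state $\xi(0)$ of a stationary process $(\xi(t))_{t\leq0}$ whose coordinates are resampled independently at rate one. For $0<\delta\leq1/2$, let $\F_\delta$ be the history up to time $\log(1-\delta)$. This $\sigma$-algebra grows as $\delta$ decreases. The vector
\[\zeta^\delta:=\E(\xi\mid\F_\delta)=(1-\delta)\,\xi(\log(1-\delta))\]
has the law of $(1-\delta)\xi$. Given $\F_\delta$, the coordinates of $\xi-\zeta^\delta$ are independent and have mean zero. Their conditional variances $v_i^\delta$ are at least $\delta$, and their conditional fourth moments are at most $17K^4\delta$. Put $M_p^\delta=\E(|f(\xi)|^p\mid\F_\delta)^{1/p}$. Expanding $f$ around $\zeta^\delta$ and using \eqref{eq:Bon}, we find
\begin{equation}\label{eq:cond}
\begin{aligned}
(M_2^\delta)^2&=\sum_S\big(\partial_Sf(\zeta^\delta)\big)^2\prod_{i\in S}v_i^\delta\geq\Psi_{\sqrt\delta}f(\zeta^\delta)^2,\\
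M_4^\delta&\leq\Psi_{6K\delta^{1/4}}f(\zeta^\delta).
\end{aligned}
\end{equation}

Let $J=\lceil3/q\rceil$. Define $\delta_0>\dots>\delta_J$ by $\delta_0=1/2$ and $36K^2\delta_{j+1}^{1/2}=\eps\delta_j$. Put $a_j=\|M_2^{\delta_j}\|_q$ and $b_j=\|M_4^{\delta_j}\|_q$. We claim that
\begin{equation}\label{eq:ab}
e^{-3\eps d/q}\leq a_j\leq1\quad(0\leq j\leq J),\qquad b_{j+1}\leq e^{\eps d}a_j\quad(0\leq j<J).
\end{equation}

Clearly $a_j\leq\|f\|_2=1$. For the lower bound, choose $\kappa$ so that Lemma \ref{lem:lind} holds with $\theta=e^{-2\eps}-e^{-3\eps}$ for each of the finitely many values $\lambda=\sqrt{\delta_j}$. The polynomial $g(y)=f((1-\delta_j)y)$ satisfies the hypothesis of that lemma, and $\|g\|_2\geq2^{-d}$. By \eqref{eq:CW} and the choice of $q$, we have $\E|g(u)|^q\geq e^{-\eps d}$. Also $\Psi_\lambda g(y)\leq\Psi_\lambda f((1-\delta_j)y)$. So \eqref{eq:cond} and Lemma \ref{lem:lind} give
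\[a_j^q\geq\E\,\Psi_{\sqrt{\delta_j}}\,g(\xi)^q\geq e^{-2\eps d}-\theta^d\geq e^{-3\eps d}.\]

For the last part of \eqref{eq:ab}, write $\delta=\delta_j$, $\delta'=\delta_{j+1}$ and $\lambda=6K(\delta')^{1/4}$. Then $\lambda^2=\eps\delta\leq\eps v_i^\delta$. Given $\F_\delta$, the coordinates of $\zeta^{\delta'}$ are independent, with means $\zeta_i^\delta$ and variances at most $v_i^\delta$. Hence, by \eqref{eq:cond},
\[\E\big((M_4^{\delta'})^2\mid\F_\delta\big)\leq\sum_S\big(\partial_Sf(\zeta^\delta)\big)^2\prod_{i\in S}(v_i^\delta+\lambda^2)\leq(1+\eps)^d(M_2^\delta)^2 .\]
The conditional Jensen inequality now gives $b_{j+1}\leq e^{\eps d}a_j$.

By \eqref{eq:ab} we have $a_0/a_J\leq e^{\eps dJ}$. So there is $j\in\{1,\dots,J\}$ with $a_{j-1}\leq e^{\eps d}a_j$, and for this $j$ we have $b_j\leq e^{2\eps d}a_j$. With $\vartheta=q/(4-q)$, the conditional H\"older inequality gives $M_2^{\delta_j}\leq(M_q^{\delta_j})^\vartheta(M_4^{\delta_j})^{1-\vartheta}$. A second application of H\"older's inequality gives $a_j\leq\|f(\xi)\|_q^\vartheta\, b_j^{1-\vartheta}$. Therefore
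\[\E|f(\xi)|^q\geq a_j^q\,(a_j/b_j)^{4-2q}\geq e^{-11\eps d}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
We may assume $d\geq1$ and $f\neq0$.

\emph{Step 1: real coefficients and bounded variables.} Let $\xi$ be $K$-bounded, with coordinates that need not be identically distributed. Suppose that for some $\ell,\beta\in(0,1)$,
\begin{equation}\label{eq:sep}
\P(|\xi_i-s|\geq\ell)\geq\beta\qquad\text{for all $i$ and all }s\in\R.
\end{equation}
We prove \eqref{eq:general} for $X=\R$, with $c=c(K,\ell,\beta)$. Since $f$ is affine in each variable, repeated use of \eqref{eq:sep} gives
\[\P\big(|f(\xi)|\geq\ell^{|S|}t\big)\geq\beta^{|S|}\,\P\big(|\partial_Sf(\xi)|\geq t\big)\qquad(t>0).\]
Take $\kappa$ and $c$ from Proposition \ref{prop:global}, for an $\eps$ with $e^{-\eps}\geq\beta$. Choose $S$ to maximize $\kappa^{-|S|}\|\partial_Sf\|_2$. Then $\partial_Sf$ satisfies the hypothesis of the proposition, has degree at most $d-|S|$, and has norm at least $\kappa^{|S|}\|f\|_2$. Hence
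\[\P\big(|f(\xi)|\geq(\ell\kappa c)^d\|f\|_2\big)\geq\beta^{|S|}\beta^{d-|S|}=\beta^d .\]
For bounded i.i.d.\ variables, compactness shows that for each $\beta<1-Q$ condition \eqref{eq:sep} holds with some $\ell$. If they take finitely many values, it also holds for $\beta=1-Q$.

\emph{Step 2: vector coefficients and bounded variables.} Let $|\xi_1|\leq K$ with $K\geq2$, and regard $X$ as a real space. Choose $\beta'\in(\beta,1-Q)$, a number $\ell$ for which \eqref{eq:sep} holds with $\beta'$, and $\eps\in(0,1/2)$ with $(1-\eps)e^{-4\eps}\beta'\geq\beta$. Put $\rho=\eps/K$, and let $v$ be uniform on $[-1,1]^n$.

Couple $\xi$ with $v$ as follows. Given $v$, the $\xi_i$ are independent, and $\xi_i$ has density $s\mapsto1+\rho v_is$ with respect to the original law. This leaves the law of $\xi$ unchanged, and $\E(f(\xi)\mid v)=f(\rho v)$. The densities lie in $[1-\eps,1+\eps]$. So, given $v$, the centred and normalized variables are $3K$-bounded and satisfy \eqref{eq:sep} with $\ell/2$ and $(1-\eps)\beta'$.

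For fixed $v$, let $x^*$ be a norming functional of $f(\rho v)$. The conditional $L^2$-norm of $x^*(f(\xi))$ is at least its conditional mean $\|f(\rho v)\|$. Step 1 therefore gives $c_1>0$, independent of $v$, with
\[\P\big(\|f(\xi)\|\geq c_1^d\|f(\rho v)\|\ \big|\ v\big)\geq((1-\eps)\beta')^d .\]
By \eqref{eq:CW} with a small $q$, and \eqref{eq:PZ}, there is $c_2=c_2(\eps)>0$ with
\[\P\big(\|f(\rho v)\|\geq c_2^d\|f(\rho v)\|_2\big)\geq e^{-4\eps d}.\]
Finally, $\xi_i$ is dominated in the convex order by $Kr_i$, and hence by $2Kv_i$. Convexity in each coordinate and \eqref{eq:cheb} give
\[\|f(\xi)\|_2\leq\|f(2Kv)\|_2\leq(4K/\rho)^d\|f(\rho v)\|_2 .\]
The last three displays prove \eqref{eq:general}.

\emph{Step 3: real coefficients and finite variance.} Let $\|f\|_2=1$. Choose $\beta'<1-Q$ and $\eps>0$ with $e^{-4\eps}\beta'\geq\beta$. Let $\mathcal G$ be generated by the variables $\xi_i\one_{\{|\xi_i|>K\}}$, and let $\zeta_i$ and $\sigma_i$ be the conditional mean and standard deviation of $\xi_i$ given $\mathcal G$. Fix $K$ so large that $\rho:=\E\sigma_i\geq e^{-\eps}$, and that the largest atom of the law of $\xi_1$ given $|\xi_1|\leq K$ has mass less than $1-\beta'$.

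Given $\mathcal G$, each $\xi_i$ either is constant or has this bounded law. With $Z=\E(f(\xi)^2\mid\mathcal G)^{1/2}$, Step 1 thus gives $c_1>0$ such that
\[\P\big(|f(\xi)|\geq c_1^dZ\ \big|\ \mathcal G\big)\geq(\beta')^d .\]
Now $Z$ is the $L^2$-norm, with respect to an independent sequence $r$, of $f((\zeta_i+\sigma_ir_i)_i)$. The pairs $(\zeta_i,\sigma_i)$ are independent with mean $(0,\rho)$. So Jensen's inequality gives $\E Z\geq\|f(\rho r)\|_2\geq e^{-\eps d}$. Since $\E Z^2=1$, an application of \eqref{eq:PZ} with $q=1$ completes the proof.
\end{proof}

\begin{remark} \
\begin{enumerate}
\item The level in Theorem \ref{thm:L0} has to decay exponentially, even for real Rademacher polynomials. Let $a^2=2d\log2$ and $f(r)=T_d\big(\sum_{i\leq n}r_i/(a\sqrt n)\big)$. A standard Gaussian $\gamma$ satisfies $\P(|\gamma|>a)<2^{-d}$, so $\P(|f|>1)<2^{-d}$ for large $n$. On the other hand $T_d(5/4)\geq2^{d-1}$, so for large $n$,
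\[\|f\|_2^2\geq\tfrac12\,4^{d-1}\P(|\gamma|\geq5a/4)\geq c'd^{-1/2}2^{7d/16}.\]
Thus $\P(|f|\geq\lambda\|f\|_2)\geq2^{-d}$ forces $\lambda\leq Cd^{1/4}2^{-7d/32}$.

\item Among bounds that depend only on the distribution of $w$, the lower constant in \eqref{eq:weight} is optimal up to a factor $C^d$, for every $p$. To see this, put the smallest values of $|w|$ on the event $A=\{r_1=\dots=r_d=1\}$ and take $f(r)=\one_A$. Then $\|wf(r)\|_p=2^{d/2}m\|f(r)\|_2$.

In particular, for $0<p<2$ the best constant in $\|f(r)\|_2\leq C_{p,d}\|f(r)\|_p$ satisfies
\[2^{-d/2}\,2^{d/p}\leq C_{p,d}\leq c^{-d}\,2^{d/p}.\]
For real coefficients, hypercontractivity gives $e^{-d}e^{2d/p}$, which has the wrong growth as $p\downarrow0$.

\item The proof of Theorem \ref{thm:weight} also gives lower weighted estimates in the other two settings. In the setting of Theorem \ref{thm:L0} the condition is $\P(w\neq0)>1-\alpha^d$. In the setting of Theorem \ref{thm:general} it is $\P(w\neq0)>1-(1-Q)^d$. The examples given after those theorems show that neither threshold can be lowered.

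\item Since the constants do not depend on $n$, Theorems \ref{thm:weight}--\ref{thm:general} extend to $L^2$-limits of polynomials of degree at most $d$. Theorem \ref{thm:L0} also shows that a sequence of Rademacher polynomials of degree at most $d$ is Cauchy in $L^2(\Omega;X)$ as soon as it is Cauchy in measure on an event of probability greater than $1-2^{-d}$.

\item We have not tried to optimize $c$. We do not know whether the endpoint $\beta=1-Q$ in Theorem \ref{thm:general} holds for all finitely valued variables when the coefficients are vectors. For two-valued variables it does, by Theorem \ref{thm:L0}.
\end{enumerate}
\end{remark}

\begin{thebibliography}{99}

\bibitem{AC} S.~V. Astashkin and G.~P. Curbera, \emph{A weighted Khintchine inequality}, Rev. Mat. Iberoam. \textbf{30} (2014), 237--246.

\bibitem{Bol} B.~Bollob\'as, \emph{Combinatorics}, Cambridge University Press, 1986.

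\bibitem{CW} A.~Carbery and J.~Wright, \emph{Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$}, Math. Res. Lett. \textbf{8} (2001), 233--248.

\bibitem{PG} V.~H. de la Pe\~na and E.~Gin\'e, \emph{Decoupling: From dependence to independence}, Springer, 1999.

\bibitem{EI} A.~Eskenazis and P.~Ivanisvili, \emph{Polynomial inequalities on the Hamming cube}, Probab. Theory Related Fields \textbf{178} (2020), 235--287.

\bibitem{HP} L.~Hollom and J.~Portier, \emph{Tight lower bounds for anti-concentration of Rademacher sums and Tomaszewski's counterpart problem}, arXiv preprint, 2023.

\bibitem{KLLM} P.~Keevash, N.~Lifshitz, E.~Long, and D.~Minzer, \emph{Hypercontractivity for global functions and sharp thresholds}, J. Amer. Math. Soc. \textbf{37} (2024), 245--279.

\bibitem{Kl} D.~J. Kleitman, \emph{On a lemma of Littlewood and Offord on the distributions of linear combinations of vectors}, Adv. Math. \textbf{5} (1970), 155--157.

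\bibitem{LT} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach spaces}, Springer, 1991.

\bibitem{MNV} R.~Meka, O.~Nguyen, and V.~Vu, \emph{Anti-concentration for polynomials of independent random variables}, Theory Comput. \textbf{12} (2016), Paper No.~11.

\bibitem{MOO} E.~Mossel, R.~O'Donnell, and K.~Oleszkiewicz, \emph{Noise stability of functions with low influences: invariance and optimality}, Ann. of Math. (2) \textbf{171} (2010), 295--341.

\bibitem{OD} R.~O'Donnell, \emph{Analysis of Boolean functions}, Cambridge University Press, 2014.

\bibitem{V} M.~Veraar, \emph{On Khintchine inequalities with a weight}, Proc. Amer. Math. Soc. \textbf{138} (2010), 4119--4121; arXiv:0909.2586.

\end{thebibliography}

\end{document}
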